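\documentclass[11pt]{article}
\usepackage{booktabs,amsthm,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\p}{\ensuremath{\mathrm{P}}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dsb}{\textsc{Destructive Shift Bribery}}
\newcommand{\shc}{\textsc{Shift Cover}}
\newcommand{\ssum}{\textsc{Subset Sum}}

\title{Destructive Shift Bribery for Approximations\\ of the Copeland Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kaczmarczyk and Faliszewski proved that \dsb{} is in $\p$ for the Maximin rule
and is $\np$-hard for the Copeland rule. We ask how close to Copeland a
tractable rule can be. A rule is a $\rho$-approximation if its winners always
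win at least $\rho$ times as many head-to-head contests as a Copeland winner.
There is a simple tractable $1/2$-approximation. For each constant $\rho>1/2$,
we prove $\np$-hardness (under Turing reductions) for every monotone
$\rho$-approximation that is ordinal, meaning that it depends only on the order
of the majority margins. Assuming the Small-Set Expansion Hypothesis, hardness
holds for every $\rho$-approximation whatsoever.

The tractable $1/2$-approximation rarely has a unique winner. For each
$\rho<1/2$, we give a monotone $\rho$-approximation that has a unique winner in
almost all tournaments and admits a quasi-polynomial bribery algorithm. In
contrast, consider any monotone ordinal rule that guarantees $m^{\Omega(1)}$
wins among $m$ candidates and, for random margins, has a unique winner with
inverse-polynomial probability. A polynomial-time bribery algorithm for it would
solve \ssum{} in randomized subexponential time. Finally, we construct monotone
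Condorcet-consistent rules that never tie. One guarantees $m^{\Omega(1)}$ wins
and has a quasi-polynomial algorithm. Another guarantees
$2^{\Omega(\sqrt{\log m/\log\log m})}$ wins and has a polynomial one.
\end{abstract}

\sloppy

\section{Introduction}

We investigate how far the known algorithms for \dsb{} can be extended to other
voting rules. In this problem, due to Kaczmarczyk and Faliszewski~\cite{KF}, a
campaign pays voters to move a despised candidate $d$ down in their rankings. It
succeeds if it stays within its budget and $d$ ends up not being the unique
winner. Kaczmarczyk and Faliszewski gave polynomial-time algorithms for Borda,
Bucklin, and Maximin, among others. They proved $\np$-hardness for Copeland and
asked what separates it from Maximin.

One difference between these two rules is what they promise about the winner. A
Copeland winner wins as many head-to-head contests as anyone, whereas a Maximin
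winner may lose all of them. Perhaps Copeland is hard only because it counts the
wins exactly. In that case some other rule might elect a candidate with $99\%$
of the best number of wins, and still let us compute the price of a negative
campaign against that candidate.

The existing reductions do not exclude such a rule, because they rely on exact
scores. We need lower bounds for rules of which we know only a few properties.
We obtain them, and we construct rules showing that the ratio $1/2$ in these
bounds cannot be lowered.

\subsection{Related Work}

Shift bribery originates with Elkind et al.~\cite{EFS}. The destructive variant
has also been studied for iterative rules~\cite{MNRS} and as a counting
problem~\cite{BBFN}. For Copeland it is fixed-parameter tractable in the number
of candidates, by the method of Knop et al.~\cite{KKM}, and
$\mathrm{W}[1]$-hard in the budget~\cite{KF}. Faliszewski et al.~\cite{FMS}
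showed that the \emph{cost} of constructive Copeland shift bribery is hard to
approximate. We approximate the \emph{rule} instead, although our first
reduction shares with theirs the idea of encoding a dense subgraph. Brill et
al.~\cite{BSS} studied how many contests must be reversed to remove a winner of
a tournament solution. There the contests are reversed separately, while one
shift can affect many of them.

Judging a rule by the number of wins of its winner is standard for voting trees;
see Fischer et al.~\cite{FPS} and Iglesias et al.~\cite{IIL}. The basic example
is the balanced knockout, which guarantees $\lfloor\log m\rfloor$ wins among $m$
candidates. These papers do not consider bribery. We credit technical tools
where we use them.

\subsection{Our Contribution}

Informally, a rule is \emph{ordinal} if it looks only at the order of the
majority margins, and \emph{decisive} if random margins give a unique winner
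with inverse-polynomial probability. Copeland and Maximin are both monotone,
ordinal, and decisive. Our results are the following.
\begin{enumerate}
\item A tractable $1/2$-approximation of Copeland exists. For each constant
  $\rho>1/2$, the problem is $\np$-hard under Turing reductions for all monotone
  ordinal $\rho$-approximations (Theorem~\ref{thm:ordinal}). Under the Small-Set
  Expansion Hypothesis it is $\np$-hard for all $\rho$-approximations
  (Theorem~\ref{thm:all}).
\item For each $\rho<1/2$, some monotone ordinal decisive $\rho$-approximation
  admits a quasi-polynomial algorithm (Theorem~\ref{thm:half}). Allowing
  randomized algorithms, some monotone ordinal decisive rule that guarantees
  $m^{\Omega(1)}$ wins admits a polynomial algorithm if and only if the problem
  for Copeland can be solved in time $2^{O(m)}$ times a polynomial
  (Theorem~\ref{thm:equiv}). This would give a randomized subexponential
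  algorithm for \ssum{} (Theorem~\ref{thm:ssum}).
\item There are monotone Condorcet-consistent rules that never tie and guarantee
  far more wins than the knockout: $m^{\Omega(1)}$ with a quasi-polynomial
  algorithm, and more than any power of $\log m$ with a polynomial one
  (Theorem~\ref{thm:resolute}).
\end{enumerate}
Section~\ref{sec:prelim} contains the definitions. Section~\ref{sec:results}
gives the proofs, with a subsection for each class of rules.
Section~\ref{sec:conclusions} summarizes the results and the remaining gaps.

\section{Preliminaries}\label{sec:prelim}

We write $[t]=\{1,\ldots,t\}$ and use $|I|$ for the length of an instance $I$.
The symbol $\log$ denotes the binary logarithm. Randomized algorithms have
bounded two-sided error.

\subsection{Elections and Election Rules}

An election $E=(C,V)$ has a set $C$ of $m$ candidates, listed in a fixed order,
and a collection $V$ of strict rankings of $C$. The \emph{margin} $M_E(a,b)$ is
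the number of voters who rank $a$ above $b$ minus the number who rank $b$ above
$a$. If it is positive, then $a$ \emph{beats} $b$. By the construction of
McGarvey and Debord~\cite{McG,Deb}, any collection of votes can be extended to
an election with any prescribed skew-symmetric integer margin matrix whose
off-diagonal entries have equal parity. This takes time polynomial in $m$, the
number of votes, and the largest entry.

A rule maps each election to a nonempty set of winners. It \emph{guarantees
$g(m)$ wins} if, in each election without tied contests, each winner beats at
least $g(m)$ candidates. It is a \emph{$\rho$-approximation} (of Copeland) if,
in each such election, each winner beats at least $\rho$ times as many
candidates as any other candidate does. Copeland$^\alpha$, for rational
$\alpha\in[0,1]$, maximizes the number of wins plus $\alpha$ times the number of
ties. Maximin maximizes a candidate's smallest margin.

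\begin{definition}
A rule is \emph{monotone} if a unique winner remains the unique winner after
being shifted forward in a vote. It is \emph{ordinal} if its output depends only
on $C$ and on which of the inequalities $M_E(a,b)\ge M_E(a',b')$ hold.
\end{definition}

Every real skew-symmetric matrix is ordered in the same way as one with even
entries of size at most $m^2$. So we may apply an ordinal rule directly to real
matrices. If the rule is also monotone, then a unique winner $d$ remains one
when entries $M(d,c)$ increase. (We always change $M(c,d)$ accordingly.) To see
this, relabel the entries of both matrices by even integers, preserving order
and skew-symmetry. We can then raise $M(d,c)$ by two by adding a vote with $c$
just above $d$, adding its reverse, and shifting $d$ past $c$.

A skew-symmetric matrix is \emph{generic} if the absolute values above its
diagonal are $1,\ldots,\binom m2$ in some order.

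\begin{definition}
A rule is \emph{resolute} if it always has a unique winner. An ordinal rule is
\emph{decisive} if, for some constant $a$ and all large $m$, it has a unique
winner for at least an $m^{-a}$ fraction of the generic matrices.
\end{definition}

Maximin has a unique winner for every generic matrix. Copeland is decisive
because reversing one suitable contest breaks a tie for first place.

\subsection{Destructive Shift Bribery}

An instance of \dsb{} consists of an election, a candidate $d$, a budget $B$,
and a price function for each voter. This function gives the cost of moving $d$
back by $i$ positions. It is nondecreasing, is zero for $i=0$, and has values in
$\mathbb{N}\cup\{\infty\}$. We ask whether some shifts of total cost at most $B$
give an election in which $d$ is not the unique winner. A voter is \emph{fixed}
if all nonzero shifts cost $\infty$. An instance has
\emph{$\{1,\infty\}$-prices} if each voter is fixed or charges $1$ for every
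possible nonzero shift.

The following problem isolates the part of the task that does not depend on the
rule.

\begin{definition}
In \shc{} we are given a set $K$ of $k$ elements, integer demands $b_c\ge0$ for
$c\in K$, a budget, and $n$ lists of distinct elements of $K$. The prefixes of
each list have nondecreasing prices, and the empty prefix is free. We ask
whether we can buy one prefix of each list, within the budget, so that each $c$
occurs in at least $b_c$ of them.
\end{definition}

We may assume that $b_c\le n$. \textsc{Set Cover} is the case where all demands,
and the prices of all nonempty prefixes, are $1$. Dynamic programming over the
vectors of remaining demands solves \shc{} in time $(n+1)^k|I|^{O(1)}$.

It can also be solved in time $k^{O(k^2)}|I|^{O(1)}$. Indeed, an $n$-fold
integer program with $r$ global equations, $s$ local equations per block, and
coefficients bounded by $\Delta$ can be optimized in time
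$(rs\Delta)^{O(r^2s+rs^2)}$ times a polynomial, even if the blocks
differ~\cite{EHK}. We use a $0/1$ variable for each prefix, one local equation
for each list, and $k$ global equations with slack variables.

\subsection{Complexity Assumptions}

For a set $S$ of vertices of a regular graph, let $\Phi(S)$ be the probability
that a random neighbor of a random vertex of $S$ lies outside $S$. The
\emph{Small-Set Expansion Hypothesis} (SSEH) of Raghavendra and
Steurer~\cite{RS} says that for each $\eta>0$ there is a $\delta>0$ such that,
given a regular graph with $n$ vertices, it is $\np$-hard to distinguish these
cases:
\begin{description}
\item[Yes:] some set $S$ of $\delta n$ vertices has $\Phi(S)\le\eta$;
\item[No:] every set $S$ of $\delta n$ vertices has $\Phi(S)\ge1-\eta$.
\end{description}
Only Theorem~\ref{thm:all} uses this hypothesis.

In \ssum{} we ask whether some of $n$ given positive integers add up to a given
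target. The classic algorithm takes about $2^{n/2}$ steps~\cite{HS}, and to our
knowledge no $2^{o(n)}|I|^{O(1)}$ algorithm is known. We do not use the
Exponential Time Hypothesis, whose refutation has recently been claimed (see the
discussion in~\cite{DRW}).

\section{Results}\label{sec:results}

All the rules that we construct are \emph{tournament rules}. They award each
tied contest to the earlier candidate and then look only at the resulting
tournament $T$. For such rules, ``beats'' refers to $T$. Shifting $d$ does not
change the tournament $T-d$ on the other candidates.

\begin{definition}
A tournament rule has \emph{width} $k=k(m)$ if, given $d$ and $T-d$, we can
compute in time $2^{O(k)}m^{O(1)}$ a family $\calF$ of subsets of
$C\setminus\{d\}$, each of size at most $k$, such that $d$ is the unique winner
exactly if $d$ beats some member of each set in $\calF$.
\end{definition}

We allow $\emptyset\in\calF$, which means that $d$ cannot be the unique winner.
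Every such rule is monotone and ordinal. The knockout has width one, because
$T-d$ determines the opponents on $d$'s path to the title.

\begin{lemma}\label{lem:width}
For a rule of width $k\ge1$, \dsb{} reduces to $2^{O(k)}m^{O(1)}$ instances of
\shc{} with at most $k$ elements each. The rule still has width $k$ if we modify
it to elect the Condorcet winner of $T$ whenever there is one.
\end{lemma}
\begin{proof}
A bribery succeeds exactly if it makes $d$ lose to all members of some
$K\in\calF$. For a given $K$, a voter's list consists of the members of $K$
ranked below $d$, in order. The price of a prefix is that of moving $d$ just
behind its last element. The demand $b_c$ is the number of times that $d$ has to
fall behind $c$ in order to lose their contest.

Now consider the modified rule. If $\emptyset\in\calF$, we replace $\calF$ with
the family of all singletons. Otherwise we keep $\calF$, and we add $\{c\}$ if
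$T-d$ has a Condorcet winner $c$.
\end{proof}

As a warm-up, we reach the ratio $1/2$ by using ties generously.

\begin{observation}\label{obs:half}
There is a monotone ordinal $1/2$-approximation for which \dsb{} is in $\p$.
\end{observation}
\begin{proof}
Elect the Condorcet winner of $T$ if there is one. Otherwise nobody has more
than $m-2$ wins, and we elect everyone with at least $(m-2)/2$ wins. There are
at least two such candidates, since one exists even after we delete any single
candidate. So only a Condorcet winner can be the unique winner, and the rule has
width one.
\end{proof}

\subsection{Arbitrary Rules}

Our first lower bound needs no property of the rule besides its ratio. We build
elections in which the ratio alone decides whether the bribery can succeed.

\begin{theorem}\label{thm:all}
Assume SSEH and fix $\rho>1/2$. Then \dsb{} is $\np$-hard for every
$\rho$-approximation, even with $\{1,\infty\}$-prices.
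\end{theorem}
\begin{proof}
Choose $\varepsilon>0$ with $\rho(1-\varepsilon)>1/2$, and an integer $t\ge40$
with $e^{-t/40}\le\varepsilon$. Let $\eta=1/(6t)$ and let $\delta$ be given by
SSEH. Consider a regular graph with $n$ vertices, where $n$ is large.

We first amplify the gap by random walks, a standard device for this
problem~\cite{RSc}. Let $(v_1,\ldots,v_t)$ be a random walk with a uniform
start. For a set $S$ of $\delta n$ vertices, let $p(S)$ be the probability that
the walk meets $S$. The walk starts in $S$ with probability $\delta$, and it
enters $S$ at any given step with probability $\delta\Phi(S)$. So in the
yes-case some $S$ has $p(S)\le\delta+t\eta\delta\le2\delta$.

We claim that in the no-case every such $S$ has
\begin{equation}\label{eq:walk}
  p(S)\ge t\delta/2 .
\end{equation}
Let $A$ be the transition matrix, and let
$\langle f,f'\rangle=\frac1n\sum_vf(v)f'(v)$. Every set $W$ of size $\delta n$
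has $\langle1_W,A1_W\rangle\le\eta\delta$. Let $S'$ have size $\delta n$ as
well, and put $U=S\cup S'$. A random subset of $U$ of size $\delta n\ge2$
contains any two given vertices of $U$ with probability at least $1/6$. Hence
\[
  \langle1_S,A1_{S'}\rangle\le\langle1_U,A1_U\rangle\le6\eta\delta .
\]
For $j\ge1$, the vector $A^{j-1}1_S$ has entries in $[0,1]$ that sum to
$\delta n$. It is therefore a convex combination of such vectors $1_{S'}$, and
$\langle1_S,A^j1_S\rangle\le6\eta\delta$. This bounds the probability that two
given positions of the walk both lie in $S$. By inclusion--exclusion,
$p(S)\ge t\delta-3t^2\eta\delta$, which is~\eqref{eq:walk}.

We may assume that $\delta\le2/t\le1/20$. Otherwise~\eqref{eq:walk} shows that
there are no large no-instances, and the graph problem is trivial. Let
$r=\lceil1/(20\delta)\rceil$, so that $1/20\le r\delta\le1/10$. We form the
following instance.
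\begin{enumerate}
\item The candidates are $d$ and all $r$-tuples of $t$-vertex walks. Let $N$ be
  the number of tuples, and let $|c|$ be the number of distinct vertices in the
  tuple $c$.
\item For each vertex $v$ there is a voter who ranks below $d$ exactly the
  tuples that contain $v$. This voter charges $1$ for any nonzero shift.
\item We add fixed voters so that $M(d,c)=2|c|-1$ for each tuple $c$, all
  margins between tuples are $\pm1$, and each tuple beats at most $N/2$ other
  tuples.
\item The budget is $(1-\delta)n$.
\end{enumerate}
Since $r$ and $t$ are constants, this takes polynomial time. All margins are odd
and stay odd. Candidate $d$ loses to $c$ exactly if $d$ is moved behind $c$ in
the votes of all $|c|$ vertices of $c$.

In the yes-case, we move $d$ to the bottom in the votes of all vertices outside
$S$. Then $d$ beats only the tuples that meet $S$, and there are at most
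$2r\delta N\le N/5$ of them. Some tuple has at least $(N-1)/2$ wins, and
$N/5<\rho(N-1)/2$. So $d$ is not a winner.

In the no-case, any affordable bribery leaves the voters of some set $S$ of
$\delta n$ vertices untouched. By~\eqref{eq:walk}, the fraction of tuples that
miss $S$ is at most $e^{-rt\delta/2}\le\varepsilon$. So $d$ keeps at least
$(1-\varepsilon)N$ wins. Everyone else has at most
$N/2+1<\rho(1-\varepsilon)N$ wins and cannot be a winner. Thus $d$ is the unique
winner.
\end{proof}

\subsection{Monotone Ordinal Rules}

For monotone ordinal rules we can do without SSEH. We query the rule to find
margins at which $d$ is dethroned exactly if many thresholds are all crossed.

\begin{definition}
A \emph{corner} of size $|U|$ consists of a candidate $d$, a set
$U\subseteq C\setminus\{d\}$, a skew-symmetric integer matrix $M$ with entries
of size $O(m^2)$, and a relation $\lhd\in\{<,\le\}$, with the following
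property. For every $z\in(-\frac12,\frac12)^U$, if we add $z_c$ to $M(d,c)$ for
each $c\in U$, then $d$ fails to be the unique winner exactly if $z_c\lhd0$ for
all $c\in U$.
\end{definition}

\begin{lemma}\label{lem:embed}
Given a corner of size at least $k$ for an ordinal rule, and a \shc{} instance
$I$ with $k$ elements, we can compute an equivalent instance of \dsb{} in time
polynomial in $m$ and $|I|$. It has $m$ candidates and the same budget, and its
voters are fixed or have the prices from $I$.
\end{lemma}
\begin{proof}
By adding elements of demand zero, we may identify the elements with $U$. For
each of the $n$ lists we create a voter whose ranking ends with $d$ followed by
the list, and who has the prices of the list. Let $\lambda=2n+3$. Let $\iota=1$
if $\lhd$ is $<$, and let $\iota=0$ otherwise. We add fixed voters so that the
margin matrix is $2\lambda M$, except that we add $2(b_c-\iota)$ to the entry
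$(d,c)$ for each $c\in U$.

Suppose that a bribery moves $d$ behind $c$ in $y_c$ votes. After division by
$2\lambda$, the margins are those of the corner with
$z_c=(b_c-\iota-y_c)/\lambda\in(-\frac12,\frac12)$. We have $z_c\lhd0$ exactly
if $y_c\ge b_c$.
\end{proof}

Fix a monotone ordinal rule, a generic matrix $M$, and a candidate $d$. For
$Y\subseteq C\setminus\{d\}$, obtain $M^Y$ from $M$ by resetting the signs of
$d$'s margins so that $d$ loses exactly to $Y$. We call $Y$ \emph{fatal} if $d$
is not the unique winner for $M^Y$. Supersets of fatal sets are fatal, so we can
shrink any fatal set greedily to an inclusion-minimal one.

By a \emph{query} we mean asking whether $d$ is the unique winner for a given
matrix. A query is an instance of \dsb{} of size $m^{O(1)}$ in which all voters
are fixed.

\begin{lemma}\label{lem:corner}
Given a minimal fatal set $K$, we can find a corner of size at least $|K|/4$ in
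polynomial time, using queries.
\end{lemma}
\begin{proof}
We start from $M^K$ and vary only the entries $x_c$ in the positions $(d,c)$,
$c\in K$. Call $x$ \emph{winning} if $d$ is the unique winner, and
\emph{losing} otherwise. Winning points are closed upward. The difficulty is
that the rule may compare $x_c$ with $-x_{c'}$ and may treat equalities
specially. Each of these costs us a factor of two.

\medskip\noindent\textbf{Step 1: a common sign.}
For $P\subseteq K$, obtain $x^P$ from the starting point by setting the entries
in $P$ to $1/2$. Using any other common value in $(0,1)$ would not change
whether $x^P$ is losing. The point $x^\emptyset$ is losing. Choose a maximal $P$
such that $x^P$ is losing. If $|P|\ge|K|/2$, let $F=P$ and $J=[0,m^2]$.
Otherwise let $F=K\setminus P$ and $J=[-m^2,0]$. From now on we vary only the
entries in $F$, and we freeze the others as in $x^P$. We have:
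\begin{quote}
(A) If $x\ge x^P$ and $x_c>\max J$ for some $c\in F$, then $x$ is winning.
\end{quote}
In the first case, $x$ dominates the point given by $M^{K\setminus\{c\}}$, which
is winning because $K$ is minimal. In the second case, $x$ dominates
$x^{P\cup\{c\}}$ with $1/2$ replaced by a small positive value, which is winning
because $P$ is maximal.

Let $\Theta$ consist of $0$, $\pm m^2$, and all frozen entries of the matrix. It
is a symmetric set of multiples of $1/2$. Its points, and the open intervals
between consecutive points, are called \emph{cells}. Since $M$ is generic, the
entries of $x^P$ in $F$ lie in open cells inside $J$. We also have:
\begin{quote}
(B) If $x,x'\in J^F$, and $x_c$ and $x'_c$ share a cell for each $c$, then $x$
and $x'$ are both winning or both losing.
\end{quote}
Indeed, replace each entry by the smallest of all entries of $x$ and $x'$ in its
cell, obtaining $x^-$. Define $x^+$ in the same way with the largest. Both $x$
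and $x'$ lie between $x^-$ and $x^+$. The matrices for $x^-$ and $x^+$ are
ordered identically, because a number in $J$ and a number in $-J$ share a cell
only if both are zero. This proves~(B).

\medskip\noindent\textbf{Step 2: thresholds.}
Starting from $x^P$, move single entries up to the midpoint of the next open
cell in $J$, for as long as some such move keeps the point losing. Let $y$ be
the result, and let $\theta_c$ be the upper end of the cell of $y_c$. Consider
the points $\theta+z$ with $z\in(-\frac14,\frac14)^F$. They all dominate $y$. If
all $z_c$ are negative, then $\theta+z$ is losing by~(B). If some $z_c$ is
positive, then $\theta+z$ is winning. This follows from~(A) if
$\theta_c=\max J$, and otherwise from~(B) and the choice of $y$.

\medskip\noindent\textbf{Step 3: equalities.}
For $Z\subseteq F$, consider the points with $z_c=0$ on $Z$ and $z_c<0$
elsewhere. By~(B), they are all winning or all losing. Choose a maximal $Z$ for
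which they are losing.

If $|Z|\ge|F|/2$, let $U=Z$ and freeze $z_c=-1/8$ on $F\setminus Z$. A point is
now losing exactly if $z_c\le0$ for all $c\in U$. Otherwise let $U=F\setminus Z$
and freeze $z_c=0$ on $Z$. By the maximality of $Z$, a point is now losing
exactly if $z_c<0$ for all $c\in U$. In both cases, multiplying the matrix with
$z_c=0$ on $U$ by $8$ gives a corner.
\end{proof}

\begin{theorem}\label{thm:ordinal}
Fix $\rho>1/2$. For every monotone ordinal $\rho$-approximation, \dsb{} is
$\np$-hard under Turing reductions, even with $\{1,\infty\}$-prices. If the
winners of the rule are polynomial-time computable, then the problem is
$\np$-complete and is $\mathrm{W}[2]$-hard for the parameterization by the
budget.
\end{theorem}
\begin{proof}
Let $N=m-1$. Take a generic matrix in which each of the $N$ candidates other
than $d$ beats at most $N/2$ of these candidates. The set $C\setminus\{d\}$ is
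fatal, since a candidate without wins cannot be a winner. On the other hand, if
$\rho(N-|Y|)>N/2+1$, then only $d$ can be a winner for $M^Y$. So every fatal set
has at least $N-(N/2+1)/\rho=\Omega(m)$ members. By Lemma~\ref{lem:corner}, we
can find a corner of size $\Omega(m)$.

Given a \textsc{Set Cover} instance with $k$ elements, we choose a large enough
$m=O(k)$ and apply Lemma~\ref{lem:embed}. If the winners are polynomial-time
computable, then the problem is in $\np$ and we answer the queries ourselves.
The budget is the size of the cover, and \textsc{Set Cover} is
$\mathrm{W}[2]$-hard for this parameter.
\end{proof}

In particular, the problem for Copeland is $\mathrm{W}[2]$-hard in the budget.
The $\mathrm{W}[1]$-hardness result of~\cite{KF} is for unit prices, which we do
not treat.

\subsection{Decisive Rules}

The rule from Observation~\ref{obs:half} ties whenever there is no Condorcet
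winner. If we accept quasi-polynomial time, then a decisive rule can have nearly
the same ratio.

\begin{theorem}\label{thm:half}
For each $\rho<1/2$ there is a monotone, ordinal, Condorcet-consistent
$\rho$-approximation of width $O(\log m)$ that, for large $m$, has a unique
winner in at least a $1-1/m$ fraction of the tournaments. For this rule, \dsb{}
can be solved in time $|I|^{O(\log m)}$.
\end{theorem}
\begin{proof}
Fix a rational $\varepsilon\in(0,1/2)$ with $1/2-\varepsilon\ge\rho$, and let
$w=\lceil\varepsilon^{-2}\log m\rceil$. For the finitely many $m\le w$, apply
Copeland to $T$. Otherwise, split the opponents of each candidate, in a fixed
way, into blocks of sizes between $w$ and $2w$. A candidate \emph{passes} if it
beats at least a $1/2-\varepsilon$ fraction of each of its blocks. We elect the
first candidate who passes. If nobody passes, we elect everyone with at least
$(m-2)/2$ wins, which gives at least two winners. Each winner has at least
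$(1/2-\varepsilon)(m-1)$ wins. By Hoeffding's inequality, the first candidate
fails in a random tournament with probability at most
$me^{-2\varepsilon^2w}\le1/m$.

Candidate $d$ is the unique winner exactly if $d$ passes and all earlier
candidates fail. Beating at least $h$ members of a block of size $s$ means
beating a member of each of its subsets of size $s-h+1$. We put these subsets in
$\calF$. For an earlier candidate $c$, we add $\emptyset$ if $c$ passes even
when losing to $d$, and we add $\{c\}$ if $c$ passes exactly when beating $d$.
So the width is at most $2w$, and Lemma~\ref{lem:width} completes the proof.
\end{proof}

For this rule the problem is not $\np$-hard unless all of $\np$ has
quasi-polynomial algorithms. We now determine what polynomial time would take.
The answer does not change if we lower the guarantee from almost $m/2$ to
$m^\varepsilon$.

\begin{theorem}\label{thm:equiv}
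Fix a rational $\alpha\in[0,1]$. For randomized algorithms, the following
statements are equivalent.
\begin{enumerate}
\item For some $\varepsilon>0$, some monotone ordinal decisive rule guarantees
  $m^\varepsilon$ wins for all large $m$ and has a polynomial-time algorithm for
  \dsb{}.
\item For each $\rho<1/2$, some monotone ordinal decisive $\rho$-approximation
  has a polynomial-time algorithm for \dsb{}.
\item \shc{} can be solved in time $2^{O(k)}|I|^{O(1)}$.
\item \dsb{} for Copeland$^\alpha$ can be solved in time $2^{O(m)}|I|^{O(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement~3 implies Statement~2 by Theorem~\ref{thm:half} and
Lemma~\ref{lem:width}, and Statement~2 clearly implies Statement~1.

Assume Statement~1, and let $a$ be the constant from the definition of
decisiveness. Given a \shc{} instance with $k$ elements, where $k$ is large, we
set $s=4k$, $m=2^{\lceil5k/\varepsilon\rceil}$, and $g=m^\varepsilon$. Then
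$g\ge s2^s\ln(2m^{a+1})$. We look for a minimal fatal set with more than $s$
members.

Draw a generic matrix $M$ uniformly at random, and run the following
deterministic procedure for each candidate $d$. If $\emptyset$ is fatal, stop.
Otherwise, build disjoint minimal fatal sets $K_1,K_2,\ldots$ one at a time. As
long as their union $W$ has fewer than $g$ members, the set
$C\setminus(W\cup\{d\})$ is fatal, because it leaves $d$ with fewer than $g$
wins. We shrink this set to obtain the next $K_j$. The procedure \emph{succeeds}
if some $K_j$ has more than $s$ members.

The procedure does not depend on the signs of $d$'s margins in $M$. Condition on
everything else, and suppose that it does not succeed. If $\emptyset$ is fatal,
then $d$ is not the unique winner for $M$. Otherwise there are at least $g/s$
disjoint sets $K_j$ of size at most $s$, and $d$ can be the unique winner only
by beating a member of each. This has probability at most
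\[
  (1-2^{-s})^{g/s}\le e^{-g/(s2^s)}\le\tfrac12m^{-a-1}.
\]
Summing over $d$, the probability that $M$ has a unique winner and no run
succeeds is at most $\frac12m^{-a}$. By decisiveness, some run succeeds with
probability at least $\frac12m^{-a}$. So $O(m^a)$ trials find the required set
with high probability. We answer the queries with the assumed algorithm,
repeated to make errors negligible. Lemma~\ref{lem:corner} gives a corner of
size at least $k$, and Lemma~\ref{lem:embed} then solves the instance in time
polynomial in $m=2^{O(k)}$ and $|I|$. This is Statement~3.

It remains to treat Statement~4. By the proof of Theorem~\ref{thm:ordinal},
Copeland$^\alpha$ has efficiently computable corners of size $\Omega(m)$. So
Statement~4 implies Statement~3. For the converse, try all $3^{m-1}$ ways of
labeling $d$'s contests as wins, ties, and losses. For each labeling under which
$d$ is not the unique winner, ask whether some affordable bribery makes each
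contest at least that bad for $d$. As in Lemma~\ref{lem:width}, this is a \shc{}
instance with $m-1$ elements.
\end{proof}

The next theorem is evidence that these statements are false. The idea of
compressing equations with a coin-weighing matrix is due to Knop et
al.~\cite{KPW}. The last step of the proof follows Rohwedder and
W\k{e}grzycki~\cite{RW}.

\begin{theorem}\label{thm:ssum}
If the statements of Theorem~\ref{thm:equiv} hold, then \ssum{} with $n$ numbers
has a randomized algorithm running in time $2^{O(n/(\log n)^{1/3})}|I|^{O(1)}$.
\end{theorem}
\begin{proof}
We reduce to \shc{} with $O(n/(\log n)^{1/3})$ elements. Let $a_1,\ldots,a_n$ be
the numbers and let $t$ be the target. We may assume that $n$ is large, and that
$|I|\le2^n$, as otherwise exhaustive search is polynomial. Reduce all numbers
modulo a random prime $p<2^{5n}$. The nonzero differences between $t$ and subset
sums have at most $2^{2n+1}$ prime divisors in total, so with high probability
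this creates no false solution. By trying the $n$ targets $(t\bmod p)+jp$, for
$0\le j<n$, we may thus assume that all numbers have $O(n)$ bits.

\medskip\noindent\textbf{Step 1: digits.}
Let $\ell=\lceil(\log n)^{1/3}\rceil$ and $D=2^\ell$. Write the numbers with
$r=O(n/\ell)$ digits in base $D$, least significant first, where $r$ is a
multiple of $D$. Let $t_e$ be the $e$-th digit of $t$, and let $a_{i,e,j}$ be
the $j$-th bit of the $e$-th digit of $a_i$. We use integer variables
$x_{i,j}\in[0,2^j]$ for $0\le j<\ell$, and carries $q_e\in[0,n]$ with
$q_0=q_r=0$. The instance is equivalent to the system
\begin{align}
  x_{i,j+1}-2x_{i,j}&=0 &&(i\in[n],\ 0\le j<\ell-1),\label{eq:link}\\
  \textstyle\sum_{i,j}a_{i,e,j}x_{i,j}+q_{e-1}-Dq_e&=t_e
  &&(e\in[r]).\label{eq:digit}
\end{align}
To remove the coefficient $D$, let $H$ be the $r\times r$ block-diagonal matrix
whose blocks are Sylvester--Hadamard matrices of order $D$. Its entries are $0$
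and $\pm1$, and $HH^{\mathsf T}$ is $D$ times the identity. We add integer
variables $y\in[-nD,nD]^r$ and the $r$ equations $y-H^{\mathsf T}q=0$, where
$q=(q_1,\ldots,q_r)$. In~\eqref{eq:digit} we replace $Dq_e$ with $(Hy)_e$.

\medskip\noindent\textbf{Step 2: compression.}
The left sides of~\eqref{eq:link} form an integer vector $u\in[-D,D]^N$, where
$N=n(\ell-1)$. We replace~\eqref{eq:link} with $Zu=0$, where $Z$ is a random
$0/1$ matrix with $s=\lceil8N\log(2D+1)/\log N\rceil$ rows. By Erd\H{o}s's
Littlewood--Offord inequality~\cite{Erd}, a random row annihilates a vector with
$w\ge1$ nonzero entries with probability at most $\min\{1/2,w^{-1/2}\}$.
Separating the cases $w\le\sqrt N$ and $w>\sqrt N$, the probability that $Z$
annihilates any nonzero integer vector in $[-D,D]^N$ is at most
\[
  \bigl(N(2D+1)\bigr)^{\sqrt N}\,2^{-s}+(2D+1)^NN^{-s/4}=o(1).
\]
So with high probability we have an equivalent system of
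$2r+s=O(n/\ell+n\ell^2/\log n)=O(n/\ell)$ equations. Its coefficients lie in
$\{-2,-1,0,1\}$, and its variables have polynomially bounded ranges.

\medskip\noindent\textbf{Step 3: covering.}
Write each variable as a constant plus a sum of $0/1$ variables. The system
becomes $(A_1-A_2-A_3)x=b$, with $0/1$ matrices $A_i$ and, say, $R$ variables.
With new vectors $v,v'$ of variables in $[0,R]$, it is equivalent to
\[
  A_2x+v=R\mathbf1,\qquad A_3x+v'=R\mathbf1,\qquad A_1x+v+v'=b+2R\mathbf1 .
\]
Expanding $v$ and $v'$ as well, we obtain a system $A'x'=b'$ with a $0/1$
matrix, $O(n/\ell)$ rows, and polynomially many $0/1$ variables, say $\nu$. We
reject unless all $b'_i\in[0,\nu]$.

Append $\nu$ zero columns. For each row $i$, create an element $i^1$ with demand
$b'_i$ and an element $i^0$ with demand $\nu-b'_i$. Each column gives a list,
which contains $i^1$ if its $i$-th entry is one and $i^0$ otherwise. Every
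nonempty prefix costs $1$, and the budget is $\nu$. At most $\nu$ lists meet all
the demands exactly if there are $\nu$ of them and their columns sum to $b'$.
\end{proof}

Observation~\ref{obs:half} shows that this lower bound needs decisiveness. It
also needs monotonicity.

\begin{example}\label{ex:parity}
Let $m\ge3$, and call a candidate good if it has at least $(m-3)/2$ wins in $T$.
At least three candidates are good. If the number of contests won by the earlier
candidate is even, elect the first good candidate. Otherwise elect the last one.
Reversing any one contest of the winner dethrones it, because the parity changes
and some third candidate stays good. We can perform a bribery one swap at a time
and stop at the first reversal. So it suffices to solve \shc{} instances with
one element, and \dsb{} for this resolute ordinal rule is in~$\p$.
\end{example}

\subsection{Resolute Rules}

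The rule from Theorem~\ref{thm:half} declares a tie when nobody passes the test.
We could try further tests until somebody passes. But then $d$ could win by
passing any one of many tests, and the width would grow. The next lemma turns
such a disjunction into a conjunction. We think of $X_i$ as the set of tests
passed by player $i$.

\begin{lemma}\label{lem:select}
Let $L$ be prime and let $h=(L^2+1)L^4$. Suppose that each of $h$ players holds
a nonempty set $X_i\subseteq\F_L$. We can select exactly one player so that the
following holds. For each $i$ and each choice of the other players' sets, either
$i$ is never selected, or there is a nonempty $S\subseteq\F_L$ such that $i$ is
selected exactly if $S\subseteq X_i$. The selection, the case that applies, and
$S$ are computable in time $L^{O(1)}$.
\end{lemma}
\begin{proof}
Let $\ell=L^2$. Split the players into teams $0,\ldots,\ell$, and index the
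members of each team by the vectors $u\in\F_L^4$. Member $u$ \emph{covers} a
point $t\in\F_L^4$ if its set contains $u\cdot t$. Let $Q_j$ be the set of
points covered by some member of team $j$.

Each team misses at most $(L-1)^2$ points. To see this, suppose that it misses
$s>0$ points. For each $u$, the map $t\mapsto u\cdot t$ takes at most $L-1$
values on them, so it agrees on at least $s^2/(L-1)$ ordered pairs. For a random
$u$, the expected number of such pairs is $s+s(s-1)/L$. Comparing the two gives
$s\le(L-1)^2$.

Define $I_0=\F_L^4\setminus Q_0$ and $I_j=I_{j-1}\cap Q_j$. We first select a
team and a nonempty set $D$ of points that it covers.
\begin{enumerate}
\item If $I_\ell=\emptyset$, we select team $0$ and
  $D=Q_1\cap\cdots\cap Q_\ell$. This set is nonempty because $\ell(L-1)^2<L^4$.
\item Otherwise we select the first team $j\ge1$ with $I_j=I_{j-1}$, and
  $D=I_{j-1}$. Such a team exists because $|I_0|<\ell$, and $D$ contains the
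  nonempty set $I_\ell$.
\end{enumerate}
Let $t^*$ be the lexicographically first point of $D$. We select the first
member of the team who covers $t^*$.

The set $D$ associated with a team does not depend on that team's sets. Team $0$
is selected exactly if $D\subseteq Q_0$. Team $j\ge1$ is selected exactly if
$D\subseteq Q_j$ and
\[
  I_0\supsetneq\cdots\supsetneq I_{j-1}
  \quad\text{and}\quad
  I_{j-1}\cap Q_{j+1}\cap\cdots\cap Q_\ell\ne\emptyset .
\]
The displayed conditions do not depend on the sets of team $j$ either. Now
consider member $u$ of some team. If these conditions fail for the team, or if
an earlier teammate covers $t^*$, then this player is never selected. Otherwise
the player is selected exactly if its set contains
\[
  S=\{u\cdot t^*\}\cup\{u\cdot t: t\in D\text{ is covered by no teammate}\}.
  \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:resolute}
There are a constant $c>0$ and two resolute, monotone, ordinal,
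Condorcet-consistent rules with polynomial-time computable winners such that:
\begin{enumerate}
\item the first guarantees $m^c$ wins for large $m$, and its \dsb{} problem can
  be solved in time $|I|^{O(\log m)}$;
\item the second guarantees $2^{\sqrt{\log m/\log\log m}}$ wins for large $m$,
  and its \dsb{} problem is in $\p$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $q\ge2$ be an integer, $N=q^2$, and $k=\lceil20\ln N\rceil+2$. We build a
resolute rule of width $k$ that guarantees $N/k$ wins, provided that $m$ is at
least a certain polynomial in $N$.

\medskip\noindent\textbf{The tests.}
We combine covering by translates, as in Lautemann's argument~\cite{Lau}, with
expander walks. The Margulis--Gabber--Galil graph is an explicit $8$-regular
graph on $\Gamma=\mathbb{Z}_q^2$ whose nontrivial normalized eigenvalues have
absolute value at most $\lambda=5\sqrt2/8$~\cite{HLW}. A random $k$-vertex walk
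in such a graph stays inside a given set of density at most $1/2$ with
probability at most $((1+\lambda)/2)^{k-1}$~\cite{Vad}. This is at most
$0.95^{k-1}<1/N$.

Each walk $(s_1,\ldots,s_k)$ defines a test. A set $X\subseteq\Gamma$ passes it
if $X$ meets all $N$ translates $v+\{s_1,\ldots,s_k\}$, $v\in\Gamma$. A point
lies in at most $k$ translates, so passing implies that $|X|\ge N/k$. If
$|X|\ge N/2$, then $X$ passes some test, by a union bound over $v$. There are
$N8^{k-1}=N^{O(1)}$ tests. Choose a prime $L$ between this number and its
double, and index the tests by $\F_L$, with repetitions. Let $h$ be as in
Lemma~\ref{lem:select}.

\medskip\noindent\textbf{The rule.}
Split the first $(N+1)^2h$ candidates into $(N+1)h$ leagues, each with seats
numbered $1,\ldots,N+1$. Ignore the other candidates. For each candidate,
identify its $N$ league opponents with $\Gamma$ in a fixed way. The candidate
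\emph{qualifies} if the set of those that it beats passes some test.

In each league someone has at least $N/2$ wins, and so qualifies. Hence some
seat number has at least $h$ qualified occupants. Take the smallest such number
and its first $h$ qualified occupants. Apply Lemma~\ref{lem:select} to the sets
of tests that they pass, and elect the selected candidate. This candidate has at
least $N/k$ wins.

\medskip\noindent\textbf{The width.}
For an ignored candidate we take $\calF=\{\emptyset\}$. Let $d$ occupy seat $j$,
and fix $T-d$. The contests of $d$ affect the tests only in $d$'s own league.

For $d$ to win, each seat number $j'<j$ must have fewer than $h$ qualified
occupants. This depends only on the contest between $d$ and the occupant $c'$ of
seat $j'$ in $d$'s league, and a win for $d$ can only help. So we can express it
by putting $\emptyset$, $\{c'\}$, or nothing in $\calF$.

The other occupants of seat $j$ are unaffected by $d$'s contests. If fewer than
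$h-1$ of them qualify, or if $h$ qualified ones precede $d$, then $d$ cannot
win. Otherwise, whenever $d$ qualifies, it enters the selection in the same
position and with the same other players. By Lemma~\ref{lem:select}, either $d$
is never selected, or $d$ is selected exactly if it passes all tests in a known
nonempty set $S$. Passing these tests already implies that $d$ qualifies. So we
add to $\calF$ either $\emptyset$ or all translates of the tests in $S$. Thus
the width is $k$.

\medskip
We make the rule Condorcet-consistent by Lemma~\ref{lem:width}. For the first
rule, take the largest $q$ with $(N+1)^2h\le m$. Then $N=m^{\Omega(1)}$ and
$k=O(\log m)$, and we solve \shc{} by dynamic programming. For the second rule,
take $q=\lfloor2^{\sqrt{\log m/\log\log m}}\rfloor$. Then $N/k\ge q+1$ for large
$m$, and $k^{O(k^2)}=m^{O(1)}$, so $n$-fold programming runs in polynomial time.
For the finitely many small values of $m$, elect the first Copeland winner
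of~$T$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have shown that the hardness of \dsb{} for Copeland does not come from
counting wins exactly. Among monotone ordinal rules, a tractable
$\rho$-approximation exists exactly for $\rho\le1/2$, unless $\p=\np$. Under
SSEH the same holds among all rules. For monotone ordinal decisive rules, a
class that contains both Maximin and Copeland, even a guarantee of
$m^\varepsilon$ wins excludes polynomial time, unless \ssum{} has randomized
subexponential algorithms. Table~\ref{tab:results} collects the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Guarantee & Rules & Complexity\\
\midrule
ratio $\rho>1/2$ & all & $\np$-hard under SSEH\\
ratio $\rho>1/2$ & all monotone ordinal & $\np$-hard (Turing)\\
$m^\varepsilon$ wins & all monotone ordinal decisive & not in $\p$ $(*)$\\
\midrule
ratio $1/2$ & some monotone ordinal & $\p$\\
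ratio $\rho<1/2$ & some monotone ordinal decisive & quasi-polynomial\\
$m^c$ wins & some monotone ordinal resolute & quasi-polynomial\\
$2^{\sqrt{\log m/\log\log m}}$ wins & some monotone ordinal resolute & $\p$\\
\bottomrule
\end{tabular}
\caption{Lower bounds (top) and constructions (bottom) for \dsb{}. The entry
marked $(*)$ assumes that \ssum{} has no randomized $2^{o(n)}|I|^{O(1)}$
algorithm.}
\label{tab:results}
\end{table}

Several questions remain. First, we do not know whether SSEH can be removed from
Theorem~\ref{thm:all}, or ordinality from Theorem~\ref{thm:equiv}. Second, the
exponent $c$ in Theorem~\ref{thm:resolute} is small. Can a monotone resolute
rule have both a constant ratio and a quasi-polynomial algorithm? Third, the
largest guarantee that such a rule can have with a polynomial algorithm is open.
Finally, our decisive rules use the order of the candidates, and it would be
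interesting to find neutral ones.

\end{document}
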